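\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\lb}{\bar{\ell}}
\newcommand{\Rb}{\bar{R}}
\newcommand{\wh}{\hat{w}}
\newcommand{\yh}{\hat{y}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Characterizing Strong Consistency in Structured Prediction using Probit Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A surrogate loss is strongly consistent if its regularized minimizer approaches the best risk of a linear decoder for every distribution and every feature map, whether or not that risk is the Bayes risk. We study which losses have this property. Consider the bounded, uniformly continuous losses that are computed from inner products and approach the cost at large margins. We prove that such a loss is consistent for all finite-dimensional feature maps if and only if it lies above a mixture of probit losses with different noise levels, level zero included. The same condition is necessary and sufficient in infinite dimension when there are two labels, or when the loss depends only on the scores. All of these statements concern the decoder that uses the trained weights without perturbation. In particular, in binary classification the factor of two between the PAC-Bayesian classifier and its deterministic counterpart disappears at the optimum. With three labels and infinite-dimensional features, we show that the probit loss itself can fail. We apply the criterion to the sigmoid, ramp and minimum-risk losses, and we examine the orbit loss separately.
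\end{abstract}

\section{Introduction}

Training with a surrogate loss can be called consistent in two senses. In the first, the features are assumed to be rich enough to express any predictor, and the risk must approach the Bayes risk. In the second, the features are arbitrary, and the risk must approach that of the best linear decoder over them. The second notion is known as strong consistency. It is the one that matters in most of structured prediction, where the features are restricted so that inference is tractable.

The first notion is well understood. In binary classification it is equivalent to a simple pointwise condition on the loss \citep{Zhang04,BJM06}. Much less is known about the second. Convex losses do not have it \citep{LS10,BLSS12}. Positive results for restricted classes assume realizability \citep{LS13}, or restrict only the decision regions and leave the scores free \citep{KST21}, or contain a minimizability gap that need not vanish for a misspecified linear model \citep{AMMZ22}. We know of no necessary and sufficient condition for linear decoders.

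The known consistency theorems for structured losses follow one pattern. \citet{MK11} used a PAC-Bayesian bound to treat the probit loss \citep{KMH11}, which is the expected cost after Gaussian noise is added to the weights. They then treated the ramp loss \citep{Do08} by bounding the probit loss in terms of it. \citet{KK15} took the same route for their orbit loss, under a margin assumption. They also asked how good surrogate losses are related to each other, and they remarked that the minimum-risk loss of \citet{SE06} appears to be consistent, although no analysis was available.

These theorems bound the risk of the \emph{perturbed} decoder. The decoder that is deployed normally uses the trained weights as they are. For the probit loss with two labels, the standard comparison of the two decoders loses a factor of two \citep{LST02,GLLM09}, and so it does not give consistency. Recent work continues to study the limiting risk of PAC-Bayesian rules \citep{ZOS26} and bounds for their deterministic versions \citep{Bastian26}.

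Our aim is to show that comparison with the probit loss is more than a proof technique. Write $\ell_\sigma$ for the probit loss at noise level $\sigma$, so that $\ell_0$ is the cost. We prove that a surrogate $\lb$ from a broad class is consistent for all finite-dimensional feature maps exactly when
\[
\lb\ \ge\ \int \ell_\sigma\,\pi(d\sigma)\qquad\text{for some probability measure $\pi$ on $[0,\infty)$.}
\]
The conclusion holds for the unperturbed decoder, with no assumption on the distribution. For two labels it also holds in infinite dimension, and this classifies all continuous nonincreasing margin losses. For example, on normalized features the sigmoid loss is strongly consistent, whereas the symmetric ramp loss is not. For losses of the scores alone, the criterion reduces to being an upper bound on the cost, which rules out the minimum-risk loss. Finally, we show that the restriction to two labels or to finite dimension cannot be dropped: the unperturbed minimizer of the probit loss is inconsistent on a problem with three labels.

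Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:mixtures} defines the class of losses and the probit mixtures. Section~\ref{sec:analysis} contains the characterization (Theorem~\ref{thm:main}) and the three-label counterexample (Theorem~\ref{thm:three}). Section~\ref{sec:examples} applies the criterion to particular losses, and Section~\ref{sec:discussion} lists what remains open.

\section{Formal Settings}\label{sec:setting}

Fix a finite set $\Yc$ of $k\ge2$ labels and a \emph{cost} $\ell:\Yc\times\Yc\to[0,1]$, not identically zero, with $\ell(y,y)=0$. A \emph{problem} consists of a distribution $\rho$ on $\Xc\times\Yc$, a separable Hilbert space $\Hc$, and a measurable feature map $\phi:\Xc\times\Yc\to\Hc$ with $\phi(x,i)\ne\phi(x,j)$ for $i\ne j$. It is \emph{finite} if $\Xc$ is finite and $\Hc$ is finite-dimensional. The decoder with weights $w\in\Hc$ is
\[
\yh_w(x)=\argmax_{j\in\Yc}\ w\cdot\phi(x,j).
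\]
We write $\Delta\phi(i,j)=\phi(x,i)-\phi(x,j)$, and $\delta\phi(i,j)=\Delta\phi(i,j)/\|\Delta\phi(i,j)\|$ for $i\ne j$. The \emph{lead} of a label is its score minus the largest of the other scores. A vector $w$ is \emph{tie-free} if its $k$ scores are distinct for almost every $x$.

Let $\epsilon$ have independent $\Nc(0,1)$ coordinates in an orthonormal basis of $\Hc$. In infinite dimension $\epsilon\notin\Hc$, but for each $u\in\Hc$ the series $\epsilon\cdot u$ converges almost surely and has law $\Nc(0,\|u\|^2)$. The \emph{probit loss} at level $\sigma>0$ and its limit are
\[
\ell_\sigma(w,x,y)=\E_\epsilon\big[\ell(y,\yh_{w+\sigma\epsilon}(x))\big],\qquad \ell_0=\lim_{\sigma\downarrow0}\ell_\sigma .
\]
Thus $\ell_0$ is the cost $\ell(y,\yh_w(x))$, with the noise used only to break exact ties. We adopt this tie-breaking rule throughout. Put
\[
R_\sigma(w)=\E_{(x,y)\sim\rho}[\ell_\sigma(w,x,y)],\qquad R=R_0,\qquad R^*=\inf_{w\in\Hc}R(w).
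\]
We call $R$ the \emph{risk}. Note that $R_\sigma(w)=R_1(w/\sigma)$ for $\sigma>0$.

Given a surrogate $\lb$ and an i.i.d.\ sample, training returns
\begin{equation}\label{eq:train}
\wh_m\in\argmin_{w\in\Hc}\ \frac1m\sum_{i=1}^m\lb(w,x_i,y_i)+\frac{\lambda_m}{2m}\|w\|^2 .
\end{equation}
Here $(\lambda_m)$ is a fixed \emph{schedule}: a positive sequence with $\lambda_m\to\infty$ and $\lambda_m/m\to0$. The surrogate is \emph{consistent} on a problem if, with probability one, $R(\wh_m)\to R^*$ for every choice of minimizers. It is \emph{strongly consistent} if it is consistent on every problem. We write $\Rb(w)=\E_\rho[\lb(w,x,y)]$.

\section{Probit Mixtures}\label{sec:mixtures}

We consider losses that can be evaluated with a kernel. The \emph{configuration} of $(w,x,y)$ is the triple $(y,\Gamma,s)$, where
\[
\Gamma_{ij}=\Delta\phi(i,y)\cdot\Delta\phi(j,y),\qquad s_i=w\cdot\Delta\phi(i,y)\qquad(i,j\in\Yc).
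\]
A \emph{surrogate} is a nonnegative Borel function of the configuration that is continuous in $s$. The minimum in \eqref{eq:train} is then attained. A surrogate is \emph{admissible} if it is bounded and, for every fixed $(y,\Gamma)$,
\begin{itemize}
\item it is uniformly continuous in $s$;
\item it tends to $\ell(y,j)$ whenever the lead of a label $j$ tends to infinity.
\end{itemize}
The probit losses with $\sigma>0$ are admissible, as are the ramp and minimum-risk losses.

We say that $\lb$ \emph{dominates a probit mixture} if there is a probability measure $\pi$ on $[0,\infty)$ such that
\begin{equation}\label{eq:dom}
\lb\ \ge\ \int\ell_\sigma\,\pi(d\sigma)\qquad\text{at every configuration.}
\end{equation}
The measure must be the same for all configurations. Taking $\pi$ to be the point mass at $0$ gives the upper bounds on the cost. With two labels $y,y'$ and the 0-1 cost,
\[
\ell_\sigma(w,x,y)=\Phi(-t/\sigma),\qquad t=w\cdot\delta\phi(y,y'),
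\]
where $\Phi$ is the standard normal distribution function. For $\sigma=0$ the right side is read as $1$, $\frac12$ or $0$ according as $t<0$, $t=0$ or $t>0$.

A probit mixture can be smaller than the cost on a given example. On average, however, it never falls below the best risk.

\begin{lemma}\label{lem:basic}
On every problem, $R^*$ is the infimum of $R$ over tie-free vectors, and $R_\sigma(w)\ge R^*$ for all $\sigma$ and $w$. Moreover, for all $v,w\in\Hc$,
\begin{equation}\label{eq:shift}
R_1(w+v)-R^*\le e^{\|v\|^2/2}\,\big(R_1(w)-R^*\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R^\circ$ be the infimum over tie-free vectors. Obtain $\epsilon^{(n)}$ from $\epsilon$ by multiplying the $i$-th coordinate by $2^{-i}$ for every $i>n$. Then $\epsilon^{(n)}\in\Hc$ almost surely. For each $u\ne0$, the variable $\epsilon^{(n)}\cdot u$ is a nondegenerate Gaussian and converges almost surely to $\epsilon\cdot u$. Let $\sigma>0$. By Fubini's theorem and bounded convergence, for almost every $\epsilon$ the vectors $w+\sigma\epsilon^{(n)}$ are tie-free and
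\[
R(w+\sigma\epsilon):=\E_\rho[\ell(y,\yh_{w+\sigma\epsilon}(x))]=\lim_nR(w+\sigma\epsilon^{(n)})\ge R^\circ .
\]
Hence $R_\sigma(w)\ge R^\circ$. Letting $\sigma\downarrow0$ gives $R^*=R^\circ$.

The variable $F=R(w+\epsilon)-R^*$ therefore lies in $[0,1]$. By the Gaussian change of measure, the left side of \eqref{eq:shift} equals $\E[Fe^{v\cdot\epsilon-\|v\|^2/2}]$. Apply the Cauchy--Schwarz inequality and $F^2\le F$.
\end{proof}

We shall also need examples that check a single linear inequality. Choose labels $y_+,y_-$ with $\ell^\circ=\ell(y_+,y_-)>0$. Choose distinct reals $(\tau_j)_{j\in\Yc}$, of which $\tau_{y_+}$ is the largest and $\tau_{y_-}$ the smallest. For $u\ne0$, the \emph{test} $T(u)$ is the example with target $y_+$ and features $\phi(x,j)=\tau_ju$. Its cost is $0$, $\ell^\circ/2$ or $\ell^\circ$ according as $w\cdot u$ is positive, zero or negative. When $\|u\|=1$, a function of the configuration takes a value $h(w\cdot u)$ on $T(u)$, with $h$ independent of $u$. We call $h$ its \emph{profile}. The profile of an admissible surrogate tends to $0$ at $+\infty$.

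\section{Analysis}\label{sec:analysis}

We first show that training minimizes the expected surrogate. Two lemmas then establish that \eqref{eq:dom} is necessary. For sufficiency we show that the Gaussian perturbation can be removed, and the section ends with a case in which it cannot.

\begin{lemma}\label{lem:erm}
If $\lb$ is admissible, then on every problem $\Rb(\wh_m)\to\inf\Rb$ almost surely, and $\inf\Rb\le R^*$. For $\lb=\ell_1$ there are numbers $e_m\to0$, depending only on $k$ and the schedule, such that with probability at least $1-m^{-2}$ the empirical loss is within $e_m$ of $R_1$ throughout the ball $\|w\|^2\le2m/\lambda_m$.
\end{lemma}

\begin{proof}
Let $M=\sup\lb$. Comparison with $w=0$ gives $\|\wh_m\|\le B_m:=(2Mm/\lambda_m)^{1/2}$. Define
\[
\lb^K(w,x,y)=\inf_{w'}\{\lb(w',x,y)+K\|w-w'\|\}.
\]
This is a $K$-Lipschitz function of the coordinates of $w$ in an orthonormal basis of the span of the vectors $\Delta\phi(j,y)$. The contraction inequality of \citet{Maurer16} states that, for $K$-Lipschitz functions $g_i:\R^k\to\R$, a class of $\R^k$-valued maps $f$, and independent random signs $r_i,r_{ij}$,
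\[
\E\sup_f\sum_ir_i\,g_i(f(i))\le\sqrt2K\,\E\sup_f\sum_{i,j}r_{ij}f_j(i).
\]
On the ball of radius $B_m$ the right side is at most $\sqrt2KB_m\sqrt{km}$. By symmetrization and McDiarmid's inequality, with probability at least $1-m^{-2}$ the empirical and true means of $\lb^K$ differ on this ball by at most
\[
2\sqrt2\,KB_m\sqrt{k/m}+M\sqrt{\ln(2m^2)/(2m)} ,
\]
which tends to $0$. The loss $\ell_1$ is $1$-Lipschitz in $w$, since the total variation distance between $\Nc(a,I)$ and $\Nc(b,I)$ is at most $\|a-b\|$. This proves the last claim.

In general, $\sup_w(\lb-\lb^K)$ is bounded by $M$, and by uniform continuity it tends to $0$ for each example as $K\to\infty$. The Borel--Cantelli lemma and the strong law of large numbers now give almost sure uniform convergence for $\lb$ on the balls. Comparing $\wh_m$ with any fixed $w$ yields $\Rb(\wh_m)\to\inf\Rb$. Finally, $\Rb(\alpha w)\to R(w)$ as $\alpha\to\infty$ for tie-free $w$, so $\inf\Rb\le R^*$.
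\end{proof}

The next lemma says that a consistent surrogate can never gain from keeping some leads small. The idea is to add rare tests. They hardly affect the surrogate, but an optimal decoder has to pass them, and passing them forces large leads.

\begin{lemma}\label{lem:force}
Let $\lb$ be a surrogate, possibly unbounded, whose profile tends to $0$ at $+\infty$. Suppose that it is consistent on all finite problems. Then for every finite problem and all $K,\theta>0$ there is a $w$ with $R(w)=R^*$ and $\Rb(w)\le\inf\Rb+\theta$, whose predicted labels all have lead at least $K$. If $\lb$ is admissible, it follows that $\Rb\ge R^*$ on every finite problem.
\end{lemma}

\begin{proof}
Discard inputs of probability zero. On a finite problem the ratios of empirical to true probabilities tend to $1$. Since $\lb\ge0$, this gives $\Rb(\wh_m)\to\inf\Rb$. Also, $R$ takes finitely many values. Consistency therefore implies:
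\begin{quote}
($*$) on every finite problem, vectors with risk exactly $R^*$ come arbitrarily close to minimizing $\Rb$.
\end{quote}
This property does not depend on the normalization of the weights of the examples.

The profile satisfies $h(0)>0$. Otherwise training on a single test with $\|u\|=1$ would return $0$, whose risk is $\ell^\circ/2>0=R^*$. Choose $t_1>0$ with $h>h(0)/2$ on $[0,t_1]$. We may assume that $\theta<h(0)/2$.

Let $v^*$ be a tie-free optimal vector for the given problem. Extend $\Hc$ by an orthogonal unit vector $e$. Add the test $T(e)$ with weight $1$. For each original input $x$ and each $j\ne\yh_{v^*}(x)$, add the test
\[
T\big(\Delta\phi(\yh_{v^*}(x),j)-(K/t_1)\,e\big)
\]
with weight $\eta$. For small $t>0$ the vector $v^*+te$ has zero cost on all tests. Hence every risk minimizer $w+te$ of the enlarged problem has $R(w)=R^*$ and zero cost on all tests. That is, $t>0$ and the labels predicted by $w$ have lead greater than $Kt/t_1$.

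Fix $w_0,t_0$ with $\Rb(w_0)+h(t_0)\le\inf\Rb+\theta/3$. Take $\eta>0$ so small that the tests of weight $\eta$ contribute at most $\theta/3$ to the surrogate risk of $w_0+t_0e$. By ($*$), some risk minimizer $w+te$ of the enlarged problem satisfies
\[
\Rb(w)+h(t)\le\inf\Rb+\theta .
\]
Then $h(t)\le\theta$, so $t>t_1$ and the leads exceed $K$.

If $\lb$ is admissible, the vectors obtained as $K\to\infty$ and $\theta\to0$ satisfy both $\Rb(w)\to R^*$ and $\Rb(w)\to\inf\Rb$.
\end{proof}

We now turn the inequality $\Rb\ge R^*$ into a pointwise condition. We rotate the examples at random around the weight vector in a space of high dimension. Every competing decoder then behaves like a Gaussian perturbation of a multiple of that vector. The same mechanism underlies the theorem of \citet{Schoenberg38} on rotation-invariant distributions; see \citet{DF87}.

\begin{lemma}\label{lem:rotate}
Let $L$ be a real function of the configuration whose profile tends to $0$ at $+\infty$. If $\E_\rho[L(w,x,y)]\ge R^*$ for every finite problem and every $w$, then $L$ dominates a probit mixture.
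\end{lemma}

\begin{proof}
For a configuration $z=(y,\Gamma,s)$ and $\alpha\in\R$, put
\[
Q_\alpha(z)=\E_{\xi\sim\Nc(0,\Gamma)}\big[\ell(y,\argmax_j(\alpha s_j+\xi_j))\big].
\]
This extends continuously to $\alpha\in[-\infty,\infty]$, and $Q_\alpha=\ell_{1/\alpha}$ for $\alpha\in(0,\infty]$. We claim that some probability measure $\pi'$ on $[-\infty,\infty]$ satisfies $\int Q_\alpha\,\pi'(d\alpha)\le L$ everywhere.

Suppose not. These measures form a weakly compact set, and each configuration imposes a closed constraint. So finitely many configurations $z_1,\dots,z_N$ already admit no $\pi'$. The vectors $(\int Q_\alpha(z_i)\,d\pi')_{i\le N}$ form a compact convex set, which is disjoint from the orthant below $(L(z_i))_{i\le N}$. Strict separation gives a probability vector $p$ and $\theta>0$ with
\begin{equation}\label{eq:sep}
\sum_ip_iQ_\alpha(z_i)\ge\sum_ip_iL(z_i)+4\theta\qquad\text{for all }\alpha .
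\end{equation}

We build a problem in $\R\oplus\R^n$. Draw $z=(y,\Gamma,s)$ from $p$. Represent it by vectors $g_j$ that span some $\R^q$, $q<k$, and a vector $b\in\R^q$, so that $g_i\cdot g_j=\Gamma_{ij}$ and $b\cdot g_j=s_j$. Let $r$ exceed the norms of all the $N$ vectors $b$, and put $A=(I-bb^\top/r^2)^{1/2}$. Draw a uniformly random $n\times q$ matrix $U$ with orthonormal columns, where $n>k$. The example has target $y$ and features
\[
\phi(x,j)=\big((b\cdot g_j)/r,\ UAg_j\big).
\]
These have Gram matrix $\Gamma$, so the vector $w^\circ=(r,0)$ has configuration exactly $z$ on this example.

Consider any $v=(v_0,v')$ with $v'\ne0$, scaled so that $\|v'\|=\sqrt n$. Its scores are
\[
\alpha s_j+g_j\cdot AU^\top v',\qquad\alpha=v_0/r .
\]
The vector $U^\top v'$ is distributed as $q$ coordinates of a uniform point on the sphere of radius $\sqrt n$. Its density is proportional to $(1-\|u\|^2/n)^{(n-q-2)/2}$ on $\|u\|^2<n$. By Scheff\'e's lemma, for large $r$ and $n$ the law of $AU^\top v'$ is within $\theta$ of $\Nc(0,I_q)$ in total variation. This law does not depend on $v$. By \eqref{eq:sep}, every such $v$ has risk at least $\sum_ip_iL(z_i)+3\theta$.

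Now replace the distribution by a large finite sample. With ties broken in a fixed order, the cost of $v$ on an example is determined by the target and the signs of $k^2$ linear forms in $v\in\R^{n+1}$. The Vapnik--Chervonenkis theorem therefore provides a sample on which every average cost is within $\theta$ of its expectation, and the average of $L(w^\circ,\cdot)$ is as well. By Lemma~\ref{lem:basic}, the optimal risk on the sample is attained at a tie-free vector, and after a small perturbation this vector has $v'\ne0$. On this finite problem,
\[
R^*\ge\sum_ip_iL(z_i)+2\theta>\E[L(w^\circ,x,y)].
\]
This contradicts the hypothesis and proves the claim.

On a test with $\|u\|=1$ and $w\cdot u=t>0$, we have $Q_\alpha\ge\ell^\circ/2$ for all $\alpha\le0$. Letting $t\to\infty$ shows that $\pi'([-\infty,0])=0$. The image of $\pi'$ under $\alpha\mapsto1/\alpha$ is the required measure.
\end{proof}

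For the converse we must pass from the perturbed decoder to the unperturbed one. By \eqref{eq:shift}, along a minimizing sequence the probit risk becomes constant in every fixed direction. We use this to show that the decisions which the noise can still change have no net effect on the risk.

\begin{theorem}[Removing the perturbation]\label{thm:derand}
Suppose that $\Hc$ is finite-dimensional or that $k=2$. If $R_1(w_m)\to R^*$, then $R(w_m)\to R^*$.
\end{theorem}

\begin{proof}
It suffices to show that every subsequence has a further subsequence with this property, so we pass to subsequences freely. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:flat}
R_1(w_m+v)\to R^*\qquad\text{for every }v\in\Hc .
\end{equation}

\emph{Finite dimension.} We may assume that $w_m\cdot u$ has a limit in $[-\infty,\infty]$ for every $u$. This is clear if $(w_m)$ has a bounded subsequence. Otherwise take $w_m/\|w_m\|\to e$, which settles all $u$ with $e\cdot u\ne0$, and apply induction on the dimension to the projections onto $e^\perp$. The vectors $u$ with a finite limit form a subspace, and on it the limit equals $w_\infty\cdot u$ for some $w_\infty\in\Hc$.

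Let $\Yc(x)$ be the set of labels whose score under $w_m$ stays within a bounded distance of the top score. It is nonempty. Differences of scores within $\Yc(x)$ converge to those of $w_\infty$, and all other labels fall infinitely far behind. Let $R'_\sigma$ denote the probit risk when decoding is restricted to $\Yc(x)$. Bounded convergence gives
\[
R_1(w_m+v)\to R'_1(w_\infty+v),\qquad R(w_m)-R'_0(w_m)\to0 .
\]
By \eqref{eq:flat}, $R'_1$ is identically $R^*$. Hence so is $R'_0(v)=\lim_{\sigma\downarrow0}R'_1(v/\sigma)$, and $R(w_m)\to R^*$.

\emph{Two labels.} Let $y'$ be the label other than $y$. Define a finite measure on the unit sphere $S$ of $\Hc$ by $\mu(B)=\E_\rho[\ell(y,y')\mathbf 1\{\delta\phi(y,y')\in B\}]$. Then $R_\sigma(w)=\int\Phi(-w\cdot z/\sigma)\,\mu(dz)$. Let $\bar\mu$ be the average of $\mu$ and its reflection under $z\mapsto-z$. We can write $\mu=(1+\omega)\bar\mu$, where $\omega$ is odd and $|\omega|\le1$.

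Let $\nu_m$ be the image of $\bar\mu$ under $z\mapsto(z,w_m\cdot z)$. These measures on $S\times[-\infty,\infty]$ are tight, so we may assume that they converge weakly to some $\nu$. The limit is invariant under $(z,t)\mapsto(-z,-t)$. All the measures have first marginal $\bar\mu$, and bounded continuous functions are dense in $L^1(\bar\mu)$. Integrals therefore converge also for a bounded continuous function multiplied by a bounded measurable function of $z$. So \eqref{eq:flat} gives
\begin{equation}\label{eq:const}
\int\Phi(-t-v\cdot z)\,(1+\omega(z))\,\nu(dz,dt)=R^*\qquad\text{for all }v\in\Hc .
\end{equation}

Let $f\bar\mu$ be the first marginal of the restriction of $\nu$ to finite $t$. The density $f$ is even. The part of \eqref{eq:const} with infinite $t$ does not depend on $v$. Take $v$ with $\bar\mu\{v\cdot z=0\}=0$, subtract \eqref{eq:const} at $\alpha v$ from \eqref{eq:const} at $-\alpha v$, and let $\alpha\to\infty$. Since $f$ is even, the result is
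\[
\int\sign(v\cdot z)\,\omega f\,d\bar\mu=0 .
\]
In finite dimension, the injectivity of the hemispherical transform on odd measures would now give $\omega f=0$ \citep{Rubin99}. The following argument works in $\Hc$. For any $v\in\Hc$, the last identity applies almost surely to $v+\epsilon^{(n)}$, with $\epsilon^{(n)}$ as in Lemma~\ref{lem:basic}. Taking expectations and letting $n\to\infty$ gives
\[
\int\big(2\Phi(v\cdot z)-1\big)\,\omega f\,d\bar\mu=0\qquad\text{for all }v\in\Hc .
\]
The function $2\Phi-1$ is entire, and none of its odd Taylor coefficients is zero. Replacing $v$ by $\alpha v$ and expanding in $\alpha$, we see that $\int(v\cdot z)^j\omega f\,d\bar\mu=0$ for odd $j$. For even $j$ this holds because $\omega f$ is odd. The Fourier transform of the finite signed measure $\omega f\bar\mu$ thus vanishes on $\Hc$, and so $\omega f=0$ almost everywhere.

Finally, $R(w_m)-R_1(w_m)=\int g(w_m\cdot z)\,\mu(dz)$ with $g(t)=-\sign(t)\Phi(-|t|)$. As $g$ is odd, only the part $\omega\bar\mu$ of $\mu$ contributes. Therefore
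\[
|R(w_m)-R_1(w_m)|\le\int\Phi(-|t|)\,|\omega|\,d\nu_m\ \longrightarrow\ \int\Phi(-|t|)\,|\omega|\,d\nu\le\int|\omega|f\,d\bar\mu=0 .\qedhere
\]
\end{proof}

Combining these results gives the characterization. Its condition does not involve the schedule.

\begin{theorem}[Characterization of consistent losses]\label{thm:main}
For an admissible surrogate $\lb$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\lb$ is consistent on every finite problem;
\item[(b)] $\lb$ is consistent on every problem with finite-dimensional features;
\item[(c)] $\lb$ dominates a probit mixture.
\end{enumerate}
If $k=2$, they are also equivalent to strong consistency. If $\lb$ does not depend on $\Gamma$, then for every $k$ they are equivalent both to strong consistency and to $\lb\ge\ell_0$.
\end{theorem}

\begin{proof}
Strong consistency implies (b), and (b) implies (a). Lemmas~\ref{lem:force} and~\ref{lem:rotate} show that (a) implies (c).

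Assume (c). By Lemmas~\ref{lem:basic} and~\ref{lem:erm}, on every problem, almost surely
\begin{equation}\label{eq:mix}
0\le\int\big(R_\sigma(\wh_m)-R^*\big)\,\pi(d\sigma)\le\Rb(\wh_m)-R^*\to0 .
\end{equation}
The integrand is nonnegative. Every subsequence therefore has a further subsequence along which $R_\sigma(\wh_m)\to R^*$ for some fixed $\sigma$. If $\sigma=0$, this is the desired conclusion. If $\sigma>0$, apply Theorem~\ref{thm:derand} to $\wh_m/\sigma$. This proves (b), and it proves strong consistency when $k=2$.

Suppose that $\lb$ does not depend on $\Gamma$. Replacing $(w,\phi)$ by $(w/c,c\phi)$ with $c>0$ leaves $\lb$ unchanged and turns $\ell_\sigma$ into $\ell_{c\sigma}$. Letting $c\downarrow0$ in \eqref{eq:dom} gives $\lb\ge\ell_0$. Conversely, if $\lb\ge\ell_0$, then \eqref{eq:mix} with the point mass at $0$ gives strong consistency.
\end{proof}

By \eqref{eq:mix}, condition (c) makes the decoder with weights $\wh_m+\sigma\epsilon$, $\sigma\sim\pi$, approach $R^*$ on every problem. The mass that $\pi$ can place at zero has an exact quantitative meaning.

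\begin{theorem}[Linear excess risk bounds]\label{thm:linear}
Let $\lb$ be admissible and $0<\gamma<1$. The inequality
\[
\gamma\,\big(R(w)-R^*\big)\le\Rb(w)-R^*
\]
holds for all problems and all $w$ if and only if \eqref{eq:dom} holds with $\pi(\{0\})\ge\gamma$. In that case $\lb$ is strongly consistent.
\end{theorem}

\begin{proof}
If the inequality holds, apply Lemma~\ref{lem:rotate} to $L=(\lb-\gamma\ell_0)/(1-\gamma)$. The converse follows from Lemma~\ref{lem:basic}, and the last claim from Lemma~\ref{lem:erm}.
\end{proof}

We now show that Theorem~\ref{thm:derand} does not extend to three labels in infinite dimension, even for exact minimizers of \eqref{eq:train}. The construction has two kinds of input. The first kind drives the weight vector onto ever later coordinates. The second kind penalizes correlation between two scores. One of these scores becomes so small that the noise hides the correlation, but the unperturbed decoder still pays for it.

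\begin{theorem}[Inconsistency of the probit loss]\label{thm:three}
Let $k=3$ with the 0-1 cost, and let $\lb=\ell_1$. For every schedule there is a problem with $R^*=9/16$ on which, almost surely, all choices of minimizers satisfy
\[
R_1(\wh_m)\to\frac9{16}\qquad\text{and}\qquad\limsup_{m\to\infty}R(\wh_m)\ge\frac58 .
\]
\end{theorem}

\begin{proof}
Let $\Yc=\{0,1,2\}$ and let $\Hc$ be the space of square-summable sequences. Products of sequences are taken coordinatewise. The target is uniform on $\{1,2\}$ and independent of the input, and $\phi(x,0)=0$. We will choose sequences $a,b,c,d\in\Hc$ with positive entries. Let $\chi,\chi'$ be independent standard Gaussian sequences. With probability $\frac12$ each,
\[
\big(\phi(x,1),\phi(x,2)\big)=(a\chi+b\chi',\ a\chi-b\chi')\qquad\text{or}\qquad(c\chi,\ d\chi).
\]
For $v\ne0$ define
\[
D(v)=\arctan\frac{\|av\|}{\|bv\|},\qquad C(v)=\arcsin\frac{(cv)\cdot(dv)}{\|cv\|\,\|dv\|}.
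\]
Both lie in $[0,\pi/2]$. By rotation invariance of the planar Gaussian, label $0$ wins with probability $D(v)/\pi$ on the first kind of input and $\frac14+C(v)/(2\pi)$ on the second. Its expected cost is $1$, and that of the other labels is $\frac12$. Hence
\begin{equation}\label{eq:risk3}
R(v)=\frac9{16}+\frac{2D(v)+C(v)}{8\pi}.
\end{equation}
By Fubini's theorem, $R_1(w)$ is the mean of this expression at $v=w+\epsilon$. In particular $R^*\ge9/16$.

We choose the coordinates one at a time, starting from $(a_1,b_1,c_1,d_1)=(1,1,1,2)$. Suppose that those before $j$ are fixed. We will take
\[
(a_j,b_j,c_j,d_j)=(\delta^2,\ \delta,\ \delta\beta,\ \delta/\beta),
\]
with $\beta$ chosen first and $\delta$ afterwards.

\emph{A reduced objective.} For $u\in\R^{j-1}$ and $s\in\R$, let $D(u,s)$ and $C_\beta(u,s)$ be given by the formulas above, with $av,bv,cv,dv$ replaced by
\begin{equation}\label{eq:reduced}
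(au,0),\quad(bu,s),\quad(cu,\beta s),\quad(du,s/\beta).
\end{equation}
With $\xi\sim\Nc(0,I_{j-1})$ and $\kappa>0$, put
\[
J(u,s)=\E\big[2D(u+\xi,s)+C_\beta(u+\xi,s)\big]+\kappa s^2 .
\]
We choose $\kappa$ and $\beta$ so that near-minimizers of $J$ have $u$ close to $0$. Write $q(u)=\min\{\|u\|^2,1\}$. For every even function $F\ge0$,
\begin{equation}\label{eq:cosh}
\E F(u+\xi)=e^{-\|u\|^2/2}\,\E[F(\xi)\cosh(u\cdot\xi)]\ \ge\ (1-q(u))\,\E F(\xi).
\end{equation}

We claim that there are $s_1,\gamma>0$ such that
\begin{equation}\label{eq:gain}
\E D(u+\xi,s)-\E D(\xi,s)\ge\frac{\gamma}{|s|}\,q(u)\qquad\text{for all $u$ and all }|s|\ge s_1 .
\end{equation}
Let $E_t=\{u:D(u,s)\le t\}$. The left side of \eqref{eq:gain} is
\[
\int_0^{\pi/2}\big(\P[\xi\in E_t]-\P[u+\xi\in E_t]\big)\,dt .
\]
Put $\tau=\min_{i<j}a_i/b_i$. For $\tan t<\tau$, the set
\[
E_t=\Big\{u:\sum_{i<j}(a_i^2-b_i^2\tan^2t)\,u_i^2\le s^2\tan^2t\Big\}
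\]
is a centered ellipsoid. Shifting a symmetric convex set cannot increase its Gaussian measure \citep{Anderson55}, so the integrand is nonnegative for these $t$. Let $a_-$ and $a_+$ be the least and greatest of $a_1,\dots,a_{j-1}$. For large $|s|$, the values of $t$ with $a_-/8\le|s|\tan t\le a_-/4$ lie in this range and form an interval of length of order $1/|s|$. For them, $E_t$ contains the ball of radius $a_-/(8a_+)$ and lies in the ball of radius $\frac12$. The equality in \eqref{eq:cosh} then gives $\P[u+\xi\in E_t]\le e^{-3\|u\|^2/8}\,\P[\xi\in E_t]$. This interval therefore contributes at least a constant times $q(u)/|s|$.

For $\tan t\ge\tau$, apply \eqref{eq:cosh} to the complement of $E_t$. The integrand is at least $-q(u)\,\P[\|a\xi\|>\tau|s|]$, and this probability is $O(s^{-2})$. This proves \eqref{eq:gain}.

For $|s|\le s_1$, the function $D(\cdot,s)$ is bounded below by a positive constant outside the unit ball, and $\P[\|u+\xi\|>1]\ge\P[\|\xi\|>1]$. So there is $\theta\in(0,1/j]$ with $\E D(u+\xi,s)\ge\theta$ for all $u$ and all $|s|\le s_1$. Choose $s_0>0$ with $2\E D(\xi,s_0)<\theta/3$, then $\kappa$ with $\kappa s_0^2<\theta/3$, and put $s_2=\sqrt{2\theta/\kappa}$. Then $s_1<s_0<s_2$. For $s_1\le|s|\le s_2$,
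\[
\sin C_\beta(\xi,s)\le\beta\,\frac{(c\xi)\cdot(d\xi)+s_2^2}{s_1\|c\xi\|}.
\]
By bounded convergence we can fix $\beta>0$ so that $\E C_\beta(\xi,s)\le\min\{\theta/3,\gamma/s_2\}$ on this range.

With these choices $J(0,s_0)<\theta$, whereas $J\ge2\theta$ unless $s_1\le|s|\le s_2$. On that range, \eqref{eq:gain} and \eqref{eq:cosh} give
\[
J(u,s)-J(0,s)\ge(\gamma/s_2)\,q(u).
\]
Consequently $J$ attains its minimum at a point $(0,s^*)$. Along any sequence with $J\to\min J$, we have $u\to0$ and eventually $s_1\le|s|\le s_2$.

\emph{The training objective.} For a sample size $m$, define $\delta$ by $\kappa\delta^2=4\pi\lambda_m/m$, so that $\delta\to0$ as $m\to\infty$. Suppose that the coordinates of $a,b,c,d$ after the $j$-th have total norm at most $\delta^2$. All estimates below are uniform over such continuations. For $w\in\Hc$, let $u=(w_1,\dots,w_{j-1})$ and $s=\delta w_j$.

On the ball $\|w\|^2\le2m/\lambda_m$ we have $\|w\|=O(1/\delta)$. For $v=w+\epsilon$, the vectors $av,bv,cv,dv$ therefore differ from the vectors \eqref{eq:reduced} at $(u+\xi,s)$ by $O(\delta)$ in root mean square. Each of them has norm at least a constant times $\|u+\xi\|$. Moreover, $\P[\|u+\xi\|\le r]\le\P[\|\xi\|\le r]$, which tends to $0$ with $r$. Hence, uniformly on the ball,
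\[
8\pi\big(R_1(w)-\tfrac9{16}\big)=J(u,s)-\kappa s^2+o(1).
\]
The regularizer, multiplied by $8\pi$, equals $\kappa\delta^2\|w\|^2\ge\kappa s^2$. Compare $\wh_m$ with the vector $w^*$ whose only nonzero coordinate is $w^*_j=s^*/\delta$. Both lie in the ball. By Lemma~\ref{lem:erm}, with probability at least $1-m^{-2}$ every minimizer satisfies $J(u,s)\le\min J+o(1)$. It then has $u=o(1)$ and $s_1\le|s|\le s_2$.

It follows that $c\wh_m$ and $d\wh_m$ are within $o(1)$ of $\beta s$ and $s/\beta$ times the $j$-th basis vector. Hence $C(\wh_m)=\pi/2-o(1)$, and \eqref{eq:risk3} gives $R(\wh_m)\ge\frac58-o(1)$. Also $R^*\le R_1(w^*)\le\frac9{16}+\theta/(8\pi)+o(1)$.

Fix $m=m_j$, larger than all earlier sample sizes, and write $\delta_j$ for the corresponding $\delta$. Take $m_j$ so large that $R^*\le\frac9{16}+\frac1j$, that $R(\wh_{m_j})\ge\frac58-\frac1j$ on the above event, and that $(a_j,b_j,c_j,d_j)$ has norm at most $2^{-j}\min\{1,\delta_2^2,\dots,\delta_{j-1}^2\}$. The last requirement makes the final sequences square-summable and a valid continuation at every stage. The Borel--Cantelli lemma gives the claim about $R$, and \eqref{eq:mix} gives the claim about $R_1$.
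\end{proof}

\section{Examples}\label{sec:examples}

We apply the criterion to losses from the literature.

\subsection{Binary margin losses}

For monotone losses of the normalized margin, admissibility need not be assumed.

\begin{corollary}\label{cor:margin}
Let $k=2$ with the 0-1 cost, and let $\psi:\R\to[0,\infty)$ be continuous and nonincreasing. The surrogate $\psi(w\cdot\delta\phi(y,y'))$ is strongly consistent if and only if $\psi$ is bounded and nonconstant, and
\begin{equation}\label{eq:margin}
\frac{\psi(t)-\psi(+\infty)}{\psi(-\infty)-\psi(+\infty)}\ \ge\ \int\Phi(-t/\sigma)\,\pi(d\sigma)\qquad\text{for all }t
\end{equation}
holds for some probability measure $\pi$ on $[0,\infty)$.
\end{corollary}

\begin{proof}
Subtracting $\psi(+\infty)$ does not affect training. If $\psi$ is constant, training always returns $0$. If $\psi$ is unbounded, the conclusion of Lemma~\ref{lem:force} fails for the problem that consists of $T(u)$ and $T(-u)$. In the remaining case the left side of \eqref{eq:margin} is admissible, and the rescaling only multiplies the schedule by a constant. Apply Theorem~\ref{thm:main}.
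\end{proof}

Normalize $\psi$ to have limits $1$ and $0$. If $\psi(t)+\psi(-t)=1$, then \eqref{eq:margin} must be an equality, because the right side has the same symmetry. So \emph{a symmetric loss is strongly consistent exactly when it is the tail function of a scale mixture of centered Gaussians}. The logistic and Cauchy distributions are such mixtures \citep{AM74}. Hence the sigmoid loss $1/(1+e^t)$ and the loss $\frac12-\frac1\pi\arctan t$ are strongly consistent.

If $\psi$ vanishes at a finite margin, the mixing measure must be the point mass at $0$. Such a loss is strongly consistent only if it bounds the 0-1 loss from above. This excludes the symmetric ramp $\min\{1,\max\{0,(1-t)/2\}\}$. Condition \eqref{eq:margin} also requires $\psi(0)\ge\frac12$, which excludes the Savage loss $(1+e^{2t})^{-2}$ of \citet{MV08}.

\subsection{Ramp and minimum-risk losses}

The following losses depend only on the target and the scores:
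\begin{align*}
\lb_{\rm ramp}&=\max_j\{s_j+\ell(y,j)\}-\max_js_j,\\
\lb_{\rm two}&=\tfrac12\max_j\{s_j+\ell(y,j)\}-\tfrac12\max_j\{s_j-\ell(y,j)\},\\
\lb_{\rm mr}&=\sum_je^{s_j}\ell(y,j)\Big/\sum_je^{s_j}.
\end{align*}
The first is an upper bound on the cost and is strongly consistent, in agreement with \citet{MK11}. The second is the two-sided ramp loss of \citet{GS12}, rescaled. It is close to half the cost when a wrong label barely beats the target and the other labels are far behind. The third is the minimum-risk loss of \citet{SE06}. It is below the cost whenever the costliest label is predicted and that cost is positive. By Theorem~\ref{thm:main}, neither of the last two is strongly consistent, for any label set and any nonzero cost.

For $\lb_{\rm mr}$ the failure can be seen in one dimension. Take two labels and the 0-1 cost. Let $\Delta\phi(y,y')$ be $1$ with probability $0.4$ and $-0.01$ with probability $0.6$. Then $\Rb(w)\ge0.4$ for $w\le0$, while $\Rb(5)<0.32$. Training eventually returns a positive weight, with risk $0.6$, although $R^*=0.4$. Here $\lb_{\rm mr}$ is the sigmoid loss of $w\cdot\Delta\phi$. Replacing $\Delta\phi$ by $\delta\phi$, the normalization used by \citet{KK15}, makes it strongly consistent.

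\subsection{Orbit loss}

The orbit loss is $\Phi(-w\cdot\delta\phi(y,\yh_w))\,\ell(y,\yh_w)$, with value $0$ when $\yh_w=y$. It is discontinuous, so Theorem~\ref{thm:main} does not apply to it. It vanishes on a correctly decoded example however small the lead is, and this lets training evade the regularizer.

Let $x$ be uniform on $[0,1]$, and let $y\in\{\pm1\}$ be independent of $x$ with $\P[y=1]=\frac34$. Use the 0-1 cost and $\phi(x,y)=yK_x$, where $K_x$ is the feature vector of the kernel $e^{-|x-x'|}$. Then $R^*=\frac14$. Let $w$, in the span of the sample, interpolate the labels. As $\alpha\downarrow0$, the objective \eqref{eq:train} at $\alpha w$ tends to its infimum $0$, and the decoder does not change.

Between consecutive sample points the function $f(x)=w\cdot K_x$ satisfies $f''=f$. It is therefore negative whenever both endpoints have label $-1$. These intervals have expected total length $\frac1{16}\cdot\frac{m-1}{m+1}$. So vectors arbitrarily close to optimal for the training objective have expected risk at least $\frac9{32}-o(1)$. The analysis of \citet{KK15} assumes a lower bound on the normalized leads, and the objective does not enforce it.

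\section{Discussion and Future Work}\label{sec:discussion}

Among admissible losses, consistency for misspecified linear decoders always comes from the same source: the loss bounds the cost of a decoder whose weights carry isotropic Gaussian noise of a random level. The ramp loss uses level zero, the probit loss uses one positive level, and the normalized sigmoid loss uses a continuum of levels.

One case is not fully classified. With three or more labels, infinite-dimensional features and a loss that depends on $\Gamma$, domination of a probit mixture is necessary, and domination with an atom at zero is sufficient. Theorem~\ref{thm:three} shows that the first condition alone is not enough. The exact condition is open. The counterexample uses a general joint feature map, and we do not know whether it can be reproduced with a separate weight vector for each class.

Our results concern global minimizers of objectives that are not convex, and they say nothing about the cost of finding them. Theorem~\ref{thm:derand} also gives no rate. By Theorem~\ref{thm:linear}, no continuous symmetric margin loss satisfies a distribution-free linear excess risk bound. It would be useful to know which assumptions on the distribution restore one.

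\end{document}
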